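# Second-order minimax bounds for additive models with rough nuisance components

Claude

*Autonomous unpublished manuscript*

**Short running title.** Rough Additive Components

Spline-backfitted kernel smoothing estimates a twice differentiable component of an additive model at the univariate rate $n^{-2/5}$ when the other components are Lipschitz. We ask what any method can achieve when they are only Hölder continuous of order $\beta<2/5$. The model has a fixed number $d\ge3$ of predictors and normal errors. Its design density is unknown, continuous, bounded above and below, and has Lipschitz marginals. For every such $\beta$, the pointwise minimax risk is $n^{-\beta}\exp\{-\Theta(\sqrt{\log n\log\log n})\}$. For $1/3<\beta<2/5$ we also find the constant in the exponential. It equals $\sqrt{\beta(2-5\beta)}/2$, whatever the dimension and the density bounds. The lower bounds use designs that have uniform marginals and are arbitrarily close to independence. The upper bound is attained by a theoretical correction of a constant spline fit.

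**Keywords:** backfitting; constant spline; minimax lower bound; oracle efficiency; Riesz product; rough design

## 1. Introduction

Additive regression is attractive largely because one component can often be estimated as accurately as if an oracle had supplied the others. We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$ has density $f$ and

$$Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=c+\sum_{\alpha=1}^dm_\alpha(x_\alpha),\qquad \int_0^1m_\alpha=0. \tag{1.1}$$

The target is $m_1(x_0)$ at a fixed $x_0\in[0,1]$. If $m_1$ has smoothness $s$, the oracle rate is $n^{-s/(2s+1)}$.

Stone (1985) obtained univariate rates for equally smooth components. Linton (1997) and Horowitz, Klemelä and Mammen (2006) reproduced the behaviour of the oracle with two-step methods. Wang and Yang (2009) did so for $s=2$ with a constant spline fit followed by one backfitting step. Two of their assumptions are notably weak: the nuisance components need only be Lipschitz, and the joint density need only be continuous and bounded above and below.

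The closest result on rougher components is that of Wahl (2014). Without smoothness of the design, he obtained the oracle rate in integrated risk when the nuisance smoothness $\beta$ exceeds $s/(2s+1)$. Below that value his bounds give $n^{-\beta}$ times a power of $\log n$. Improvements, there and in van de Geer and Muro (2015), assume regularity of the joint density. Ferrere, Gamboa and Loubes (2026) study additive regression under unknown dependent designs, but their rough regime is driven by the marginal densities. For $\beta<s/(2s+1)$ and a rough joint density with $d\ge3$, we know of no published lower bound above the oracle rate, and no published upper bound below $n^{-\beta}$.

This paper gives both. Put

$$\gamma=1-\beta(2+1/s),\qquad \kappa=\sqrt{\beta\gamma/2},\qquad \tau_n=\sqrt{\log n\,\log\log n}.$$

Under the assumptions of Section 2, the minimax risk is

$$n^{-\beta}\exp\{-(\kappa+o(1))\tau_n\}\qquad\text{when}\quad \frac{s}{2s+2}<\beta<\frac{s}{2s+1}.$$

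For smaller $\beta$ it has the same form, with the coefficient of $\tau_n$ between $\kappa-o(1)$ and $5$. The factor $\log\log n$ reflects how fast backfitting can be made to converge under a bounded density.

Several ingredients have precedents. Lower bounds from random small-scale perturbations follow Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). For variance estimation, Aronow and Lopatto (2026) perturb the density and the regression function together and compare priors on connected groups of nearby observations. Our chain statistics resemble the higher-order influence functions of Robins, Li, Tchetgen and van der Vaart (2008). The polynomials in our bias bound come from the superlinear convergence theory of conjugate gradients (Winther, 1980). Lowering the resolution as the residual shrinks is in the spirit of inexact Krylov methods (Simoncini and Szyld, 2003). The imaginary Riesz product that keeps our least favourable density bounded is a device of Salem and Zygmund (1947).

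Section 2 defines the estimator and states the results. Section 3 reduces them to four propositions, and Section 4 concludes. The propositions are proved in the Appendix.

## 2. The corrected spline estimator and the minimax risk

Throughout, $d\ge3$, $s\ge1$ and $0<\beta<s/(2s+1)$ are fixed, and $n$ is large. The letter $C$ denotes constants that depend only on these numbers and on the constants in the assumptions below.

Let $N_0=\lfloor n/\log^2n\rfloor$ and $r=\lceil\log\log n\rceil$. For an integer $q\ge1$ put $A=\lceil(q!)^{1/(2\beta)}\rceil$ and $\delta=N_0^{-\beta}(q!)^{-r/2}$. Take the largest $q$ for which

$$A^{qr(r+1)/2}\le n\delta^{2+1/s}, \tag{2.1}$$

and set $k=qr$, $h=\delta^{1/s}$ and $N_j=N_0A^j$. Stirling's formula gives $k^2\log q\sim4\beta\gamma\log n$ and $\log q\sim\frac12\log\log n$. Hence

$$\delta=n^{-\beta}\exp\{-(\kappa+o(1))\tau_n\},\qquad k=o(\tau_n). \tag{2.2}$$

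Split the sample into three parts of size $\lfloor n/3\rfloor$. From the first, compute histograms $\hat f_\alpha$ of the marginal densities $f_\alpha$, with $\lceil n^{1/3}\rceil$ bins. From the second, compute the least squares additive constant spline $\hat m$, with $N_0$ equal bins per coordinate. If a histogram has an empty bin or $\hat m$ is not unique, the estimator is zero.

Let $\mathcal H$ be the Hilbert space of vectors $g=(g_1,\dots,g_d)$ of functions with $\int g_\alpha\hat f_\alpha=0$, under the inner product $\langle g,v\rangle=\sum_\alpha\int g_\alpha v_\alpha\hat f_\alpha$. We write $g(\mathbf x)=\sum_\alpha g_\alpha(x_\alpha)$. Let $\Pi_j$ be the orthogonal projection onto step functions with $N_j$ equal bins.

Take a kernel $K_h$ on $[0,1]$ that is supported within $h$ of $x_0$, is bounded by $C/h$, and reproduces at $x_0$ the polynomials of degree less than $s$. For an additive function $g$ with first component $g_1$, define

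$$\Lambda(g)=\int_0^1(K_h-1)g_1,\qquad v_\emptyset=\big((K_h-1)/\hat f_1,0,\dots,0\big)\in\mathcal H .$$

The value $\Lambda(g)$ does not depend on how $g_1$ is centred.

A *word* is a sequence $\omega=(j_1\ge\dots\ge j_p)$ in $\{1,\dots,r\}$, possibly empty, in which no value occurs more than $q$ times. There are $(q+1)^r\le2^k$ words. Divide the third part into $k+1$ blocks of equal size $n'\asymp n/k$. Let $\hat T_p(g,v)$ be the average over block $p$ of $\sum_{\alpha\ne\alpha'}g_\alpha(X_{i\alpha})v_{\alpha'}(X_{i\alpha'})$.

Start from $\hat v_\emptyset=v_\emptyset$. For a word $(\omega,j)$ of length $p$, define $\hat v_{(\omega,j)}\in\Pi_j\mathcal H$ by

$$\langle g,\hat v_{(\omega,j)}\rangle=\hat T_p(g,\hat v_\omega)\qquad\text{for all }g\in\Pi_j\mathcal H. \tag{2.3}$$

Let $\hat\mu_\omega$ be the average of $\hat v_\omega(\mathbf X_i)\{Y_i-\hat m(\mathbf X_i)\}$ over block $k+1$.

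For a large constant $C_0$, let $\mathcal P$ consist of all pairs $(T,e)$, with $T$ self-adjoint on $\mathcal H$ and $e\in\mathcal H$, such that

$$\begin{gathered}\|T\|_{\rm HS}\le C_0,\qquad I+T\ge C_0^{-1}I,\qquad\|Tv_\emptyset\|\le C_0,\\ \|e\|\le C_0N_0^{-\beta},\qquad\|(I-\Pi_j)e\|\le C_0N_j^{-\beta}\quad(1\le j\le r).\end{gathered} \tag{2.4}$$

Here HS denotes the Hilbert–Schmidt norm. The moments of a pair are

$$\mu_\omega(T,e)=\langle v_\omega,(I+T)e\rangle,\qquad v_\omega=\Pi_{j_p}T\cdots\Pi_{j_1}Tv_\emptyset .$$

Choose $(T',e')\in\mathcal P$ to minimize $\max_\omega|\mu_\omega(T',e')-\hat\mu_\omega|$ to within $\delta$. Searching a countable subset whose moment vectors are dense makes this choice measurable. The estimator is

$$\hat\vartheta=\Lambda(\hat m)+\langle v_\emptyset,e'\rangle, \tag{2.5}$$

truncated to $[-L,L]$.

Let $H(s,L)$ be the class of functions on $[0,1]$ whose derivatives of order $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the last being Hölder continuous of order $s-\lceil s\rceil+1$ with constant $L$. Our assumptions are as follows.

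- **(A1)** $m_1\in H(s,L)$, $m_\alpha\in H(\beta,L)$ for $\alpha\ge2$, and $|c|\le L$.
- **(A2)** $\varepsilon$ is standard normal and independent of $\mathbf X$.
- **(A3)** $f$ is continuous and $c_f\le f\le C_f$, where $0<c_f<1<C_f$.
- **(A4)** Each univariate marginal $f_\alpha$ is Lipschitz with constant $L$.

Let $R_n$ be the infimum over all estimators of the supremum, over (A1)–(A4), of the mean absolute error for $m_1(x_0)$.

**Theorem 1.** *Under Assumptions (A1)–(A4):*

*(i) if $s/(2s+2)<\beta<s/(2s+1)$, then $R_n\ge n^{-\beta}\exp\{-(\kappa+o(1))\tau_n\}$;*

*(ii) if $0<\beta<s/(2s+1)$, then $R_n\ge n^{-\beta}\exp(-5\tau_n)$ for large $n$.*

*Both bounds remain true when all marginals are known to be uniform.*

**Theorem 2.** *Under Assumptions (A1)–(A4), for every $0<\beta<s/(2s+1)$, the estimator (2.5) satisfies*

$$\sup E|\hat\vartheta-m_1(x_0)|\le n^{-\beta}\exp\{-(\kappa+o(1))\tau_n\}.$$

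*Hence $-\log(n^\beta R_n)\asymp\tau_n$ for all these $\beta$, and*

$$\lim_{n\to\infty}\frac{-\log(n^\beta R_n)}{\sqrt{\log n\log\log n}}=\sqrt{\frac{\beta\{1-\beta(2+1/s)\}}2}\qquad\text{if }\ \frac s{2s+2}<\beta<\frac s{2s+1}.$$

**Remark 1.** For $s=2$, no estimator attains the oracle rate uniformly once the Lipschitz condition of Wang and Yang (2009) is relaxed to a Hölder condition of order below $2/5$. Their centring $Em_\alpha(X_\alpha)=0$ agrees with ours in Theorem 1, since the marginals there are uniform. The proof of part (ii) also applies to $L_2$ loss.

**Remark 2.** If $f\equiv1$ is known, the average of $\{K_h(X_{i1})-1\}Y_i$ with the usual bandwidth attains the oracle rate for every $\beta$. Yet $\kappa$ does not involve $c_f$ or $C_f$. In the range of part (i), an arbitrarily small neighbourhood of independence is therefore as hard, to second order, as any bounded class of designs.

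**Remark 3.** Assumption (A4) is needed only for the upper bound. In place of (A2), that bound requires only errors with conditional mean zero and bounded conditional variance.

## 3. Decomposition

We first describe informally where the rate comes from. A statistic that passes through $k$ smoothing steps, at resolutions $N_1,\dots,N_k$ larger than $n$, needs a chain of $k+1$ nearby observations. Its variance is about $(nh)^{-1}\prod_t(N_t/n)$, so we can afford $\prod_t(N_t/n)\approx n^\gamma$.

A bounded density makes the backfitting operator Hilbert–Schmidt, and then each of $k$ well chosen steps reduces the bias by a factor of about $k^{-1/2}$. As the bias falls, the resolution may fall by a factor $k^{-1/(2\beta)}$ per step. The variance constraint becomes $k^{k^2/(4\beta)}\approx n^\gamma$, and the total gain is $k^{-k/2}\approx e^{-\kappa\tau_n}$.

For the formal argument, let $\mathcal E$ be the event on which $\max_\alpha\|f_\alpha/\hat f_\alpha-1\|_\infty\le n^{-1/4}$ and every additive constant spline $g$ with $N_0$ bins has empirical second moment at least $\frac12Eg^2(\mathbf X)$ in the second part. Lemma A.1 shows that $P(\mathcal E^c)=O(n^{-1})$. In the analysis of the estimator we work on $\mathcal E$ and condition on the predictors of the first two parts.

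Put $\bar m=E\hat m$, and write $m(\mathbf x)-\bar m(\mathbf x)=e_0+e(\mathbf x)$ with $e_0$ constant and $e\in\mathcal H$. Define the backfitting operator $T$ by

$$\langle g,Tv\rangle=\sum_{\alpha\ne\alpha'}E\,g_\alpha(X_\alpha)v_{\alpha'}(X_{\alpha'}).$$

By Lemma A.1, $(T,e)\in\mathcal P$. Since $\Lambda(m-\bar m)=\langle v_\emptyset,e\rangle$, the error before truncation is

$$\hat\vartheta-m_1(x_0)=\{\Lambda(m)-m_1(x_0)\}+\Lambda(\hat m-\bar m)+\langle v_\emptyset,e'-e\rangle. \tag{3.1}$$

The first term is $O(h^s)=O(\delta)$. The second has mean zero and variance at most $C/(nh)\le C\delta^2$, by Lemma A.1 and (2.1). Two propositions control the third.

**Proposition 1.** *On $\mathcal E$, $\ E\max_\omega|\hat\mu_\omega-\mu_\omega(T,e)|\le C^k\delta$.*

**Proposition 2.** *For any two pairs $(T,e)$ and $(T',e')$ in $\mathcal P$,*

$$|\langle v_\emptyset,e-e'\rangle|\le C^k\Big\{\max_\omega|\mu_\omega(T,e)-\mu_\omega(T',e')|+\delta\Big\}.$$

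For the selected pair, the last maximum is at most $2\max_\omega|\hat\mu_\omega-\mu_\omega(T,e)|+\delta$. The risk is thus at most $C^k\delta+O(n^{-1})$, and (2.2) gives the upper bound in Theorem 2.

Call a sequence $\theta_n$ *undetectable* if there are two priors on models satisfying (A1)–(A4), with uniform marginals, that have the following properties. The value $m_1(x_0)$ is constant under each prior, the two values differ by at least $\theta_n$, and the total variation distance between the two laws of the sample tends to zero. Le Cam's two-point inequality then gives $R_n\ge\{\frac12-o(1)\}\theta_n$. Since $2\beta<1$, the next two propositions imply Theorem 1.

**Proposition 3.** *If $\beta>s/(2s+2)$, some sequence $n^{-\beta}\exp\{-(\kappa+o(1))\tau_n\}$ is undetectable.*

**Proposition 4.** *For every $0<\beta<s/(2s+1)$, some sequence $n^{-\beta}\exp\{-(4+2\beta+o(1))\tau_n\}$ is undetectable.*

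## 4. Conclusions

Under (A1)–(A4) with $d\ge3$ and $\beta<s/(2s+1)$, the approximation error $n^{-\beta}$ of a spline with $n$ knots can be beaten by more than any power of $\log n$, but by no power of $n$. The logarithm of the best possible gain has order $\sqrt{\log n\log\log n}$, and its constant is $\kappa$ when $\beta>s/(2s+2)$.

We have not determined the constant for smaller $\beta$, where groups of observations with two members near $x_0$ are no longer negligible in our construction. We do not treat the endpoint $\beta=s/(2s+1)$ or the upper bound without (A4). The estimator uses the constants of the model class, and we make no claim about its speed.

## Appendix

### A.1 Variance of the moment estimators

We prove Proposition 1. The bivariate marginal densities are bounded, so for fixed $g,v\in\mathcal H$,

$$E\hat T_p(g,v)=\langle g,Tv\rangle,\qquad \operatorname{var}\hat T_p(g,v)\le C\|g\|^2\|v\|^2/n'. \tag{A.1}$$

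Evaluation of a component at a point is a functional on $\Pi_j\mathcal H$ with squared norm at most $CN_j$. Also, the components of $\Pi_jTv$ are bounded by $C\|v\|$. As $N_0\le n'$, (2.3) and (A.1) give, for all $\alpha$ and $u$,

$$E\hat v_{(\omega,j),\alpha}^2(u)\le C(1+N_j/n')E\|\hat v_\omega\|^2\le CA^jE\|\hat v_\omega\|^2 .$$

Iterating from $\|v_\emptyset\|^2\le C/h$ and using (2.1), we obtain

$$E\|\hat v_\omega\|^2\le C^kn\delta^2\ \ \text{for all }\omega,\qquad \sup_{\mathbf x}E\hat v_\omega^2(\mathbf x)\le C^kn\delta^2\ \ \text{for }\omega\ne\emptyset. \tag{A.2}$$

Let $b\in\mathcal H$ represent the functional $g\mapsto\int g(m-\bar m)f$, so that $\|b\|\le C$. Then $\hat\mu_\omega-\mu_\omega(T,e)$ is the sum of

$$\begin{aligned}I_1&=\hat\mu_\omega-\int\hat v_\omega(m-\hat m)f,& I_2&=\int\hat v_\omega(\bar m-\hat m)f,\\ I_3&=\langle b,\hat v_\omega-v_\omega\rangle,& I_4&=\langle v_\omega,b-(I+T)e\rangle .\end{aligned}$$

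The functions $\hat v_\omega$ and $\hat m$ are independent of each other and of the last block. Since $\operatorname{var}\hat m(\mathbf x)\le C$ by Lemma A.1,

$$EI_1^2\le \frac C{n'}\int E\hat v_\omega^2\,\{1+(m-\bar m)^2\}f .$$

For $\omega\ne\emptyset$ this is at most $C^k\delta^2$ by (A.2). For $\omega=\emptyset$ the integral is at most $C(h^{-1}+h^{-2}N_0^{-2\beta})\le C/h$, because $h=n^{-\beta/s+o(1)}$ and $s\ge1$. So the same bound holds. Lemma A.1 also gives $EI_2^2\le CE\|\hat v_\omega\|^2/n\le C^k\delta^2$.

For $I_3$, let $\omega_i=(j_1,\dots,j_i)$, $g_p=\Pi_{j_p}b$ and $g_i=\Pi_{j_i}Tg_{i+1}$. Then $\|g_i\|\le C^k$, and by telescoping

$$I_3=\sum_{i=1}^p\big\{\hat T_i(g_i,\hat v_{\omega_{i-1}})-\langle g_i,T\hat v_{\omega_{i-1}}\rangle\big\}.$$

The summands are martingale differences, so (A.1) and (A.2) give $EI_3^2\le C^k\delta^2$.

Finally,

$$I_4=\sum_\alpha\int v_{\omega,\alpha}(e_0+e_\alpha)(f_\alpha-\hat f_\alpha),\qquad |I_4|\le C^kh^{-1/2}N_0^{-\beta}n^{-1/4}.$$

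Since $\beta/s<1/3$, we have $h^{-1/2}\le n^{1/6}$, and hence $|I_4|\le C^k\delta$. Summing over the at most $2^k$ words proves the proposition. $\square$

### A.2 Bias reduction

We prove Proposition 2. Let $T_j$ and $T'_j$ be the compressions of $T$ and $T'$ to $\Pi_j\mathcal H$. List the eigenvalues of $T_j\oplus T_j'$ as $\lambda_1,\lambda_2,\dots$ in order of decreasing modulus. By (2.4), $|\lambda_i|\le C_0\sqrt{2/i}$ and $1+\lambda_i\ge C_0^{-1}$. Put

$$P_j(t)=\prod_{i=1}^q\frac{\lambda_i-t}{\lambda_i+1},\qquad Q_j(t)=\frac{1-P_j(t)}{1+t}.$$

As $P_j(-1)=1$, the function $Q_j$ is a polynomial of degree $q-1$. The absolute coefficients of each polynomial sum to at most $C^q$. The first $q$ eigenvalues are roots of $P_j$, and every later eigenvalue $\lambda$ satisfies $|\lambda_i-\lambda|\le2|\lambda_i|$ for $i\le q$. Therefore

$$\|P_j(T_j)\|\le C^q(q!)^{-1/2},\qquad\|P_j(T_j')\|\le C^q(q!)^{-1/2}. \tag{A.3}$$

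Start from $z_r=Tv_\emptyset$. For $j=r,\dots,1$, define

$$u_j=Q_j(T_j)\Pi_jz_j,\qquad z_{j-1}=P_j(T_j)\Pi_jz_j=\Pi_j\{z_j-(I+T)u_j\}.$$

Then

$$\langle z_j,e\rangle=\langle u_j,(I+T)e\rangle+\langle z_{j-1},e\rangle+\langle z_j-(I+T)u_j,(I-\Pi_j)e\rangle. \tag{A.4}$$

By (A.3), $\|z_j\|\le C^k(q!)^{-(r-j)/2}$. Moreover $\|u_j\|\le C^q\|z_j\|$ and $N_j^{-\beta}\le N_0^{-\beta}(q!)^{-j/2}$. So the last term in (A.4) is at most $C^k\delta$ in modulus, and the same holds for $\langle z_0,e\rangle$. Since $\langle v_\emptyset,e\rangle=\mu_\emptyset(T,e)-\langle z_r,e\rangle$, summing (A.4) gives

$$\Big|\langle v_\emptyset,e\rangle-\mu_\emptyset(T,e)+\sum_{j=1}^r\langle u_j,(I+T)e\rangle\Big|\le C^k\delta. \tag{A.5}$$

Expanding the polynomials writes $u_j$ as a combination of the vectors

$$(\Pi_jT)^{p_j}\Pi_j\,(\Pi_{j+1}T)^{p_{j+1}}\Pi_{j+1}\cdots(\Pi_rT)^{p_r}\Pi_r\,Tv_\emptyset,\qquad p_j<q,\quad p_{j+1},\dots,p_r\le q .$$

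Because $\Pi_i\Pi_{i+1}=\Pi_i$, each of these is a $v_\omega$ in which $j$ occurs $p_j+1$ times and each $i>j$ occurs $p_i$ times. Thus (A.5) reads

$$\Big|\langle v_\emptyset,e\rangle-\sum_\omega c_\omega\mu_\omega(T,e)\Big|\le C^k\delta,\qquad\sum_\omega|c_\omega|\le C^k .$$

The $c_\omega$ depend only on the polynomials. By (A.3), the same inequality holds for $(T',e')$ with the same coefficients. Subtracting proves the proposition. $\square$

### A.3 Least favourable designs

It suffices to take $d=3$, since further predictors can be independent and uniform, with zero components. The means of the functions $m_2,m_3$ below tend to zero and are absorbed into $c$. Fix $\eta>0$ so small that $[1-8\eta,1+8\eta]\subset[c_f,C_f]\cap[\frac12,2]$. The symbols $k,h,N_t$ are chosen afresh in this subsection.

Let $B(u)=\cos(\pi u/2)1\{|u|<1\}$, so that $\sum_{J\in\mathbb Z}B^2(u-J)=1$. Given $N_1,\dots,N_k\ge N\ge n\log n$ and independent variables $\zeta_{t,J}$ with mean zero and variance one, define the random fields

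$$\xi_t(\mathbf x)=\sum_J\zeta_{t,J}B(N_tx_{\alpha(t)}-J),\qquad \alpha(t)=\begin{cases}2,&t\text{ odd},\\3,&t\text{ even}.\end{cases}$$

Each has variance one at every point. Values of $\xi_t$ at points whose $\alpha(t)$-th coordinates are at least $2/N_t$ apart involve disjoint sets of coefficients. Write $E_\alpha$ for expectation over the coefficients of the fields on coordinate $\alpha$.

A nonnegative continuous function $F(\mathbf x)$ of $x_1,\xi_1(\mathbf x),\dots,\xi_k(\mathbf x)$ is *balanced* if, for all $\mathbf x$,

$$E_2\int F\,dx_1=E_3\int F\,dx_1=1,\qquad EF(\mathbf x)=1,\qquad EF^2(\mathbf x)\le C. \tag{A.6}$$

For $\alpha=2,3$, call two observations *$\alpha$-adjacent* if their $\alpha$-th coordinates differ by less than $2/N$. The connected classes of this relation, including singletons, are the *$\alpha$-clusters*. Let $\Gamma$ be the bipartite multigraph whose vertices are the clusters, each observation being an edge between its two clusters. Different vertices involve disjoint sets of coefficients. Let $\mathcal G$ be the event that $\Gamma$ is a forest.

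Suppose $F$ is balanced and, with probability tending to one, $|F-1|\le\eta$ and the random function $m$ satisfies (A1). Lemma A.3 then provides an admissible prior under which $\mathcal G$ has probability tending to one. On $\mathcal G$, the density of the sample is within $o(1)$ in $L_1$ of

$$\tilde p=E\prod_{i=1}^nF(\mathbf x_i)\,\phi\{y_i-m(\mathbf x_i)\}, \tag{A.7}$$

where $\phi$ is the standard normal density. It is therefore enough to compare the functions (A.7).

**Proof of Proposition 3.** Let the $\zeta_{t,J}$ be random signs, so that $|\xi_t|\le\sqrt2$. Let $k$ be the least integer with

$$k(k-1)\log k\ge4\beta(\gamma\log n+2\log\log n), \tag{A.8}$$

and put

$$\rho=\frac{\eta}{17\sqrt k},\qquad N=n\log n,\qquad N_t=N(2/\rho)^{(k-t)/\beta},\qquad\theta=k^{-2}N^{-\beta}(\rho/2)^k .$$

Then $\frac12k\log k\sim\kappa\tau_n$, so $\theta=n^{-\beta}\exp\{-(\kappa+o(1))\tau_n\}$.

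Let $h=n^{-\beta/s}$ and $\psi(x)=\psi_0\{(x-x_0)/h\}$. Here $\psi_0$ is smooth, even and supported on $[-1,1]$, with $|\psi_0|\le\psi_0(0)=1$ and $\int_0^1\psi_0=0$. Thus $\int_0^1\psi=0$ for large $n$.

*Step 1: the density.* With $\mathrm i=\sqrt{-1}$, define

$$W=\frac\eta{17}\operatorname{Im}\Bigg\{\prod_{\substack{t<k\\t\text{ odd}}}\Big(1+\frac{\mathrm i\,\xi_t\xi_{t+1}}{\sqrt k}\Big)+\prod_{\substack{t<k\\t\text{ even}}}\Big(1+\frac{\mathrm i\,\xi_t\xi_{t+1}}{\sqrt k}\Big)\Bigg\},\qquad F=1+\rho\psi(x_1)\xi_1+W .$$

Each product has modulus at most $(1+4/k)^{k/2}\le e^2$, so $|F-1|\le\eta$.

The expansion of $W$ consists of $\rho\sum_{t<k}\xi_t\xi_{t+1}$ and of products of distinct fields with at least three factors on each coordinate. Hence $E_2W=E_3W=0$, and $F$ is balanced. If $\lambda$ is a linear combination of the coefficients on coordinate $\alpha$, the longer products contribute nothing to $E_\alpha(\lambda W)$. With $\xi_0=\xi_{k+1}=0$, this gives

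$$E_\alpha\big[(1+\lambda)\{1+W(\mathbf x)\}\big]=1+\rho\sum_{t:\alpha(t)=\alpha}E\{\lambda\xi_t(\mathbf x)\}\,(\xi_{t-1}+\xi_{t+1})(\mathbf x). \tag{A.9}$$

*Step 2: the regression function.* Define $a_0=0$, $a_1=-\theta/\rho$ and

$$a_t+\rho(a_{t-1}+a_{t+1})=0,\qquad1\le t<k. \tag{A.10}$$

By induction, $|a_t|\le\theta(2/\rho)^t=k^{-2}N_t^{-\beta}$. Both priors use $F$. Under the first, $m=0$. Under the second,

$$m(\mathbf x)=\theta\psi(x_1)+\sum_{t=1}^ka_t\xi_t(\mathbf x).$$

The $\beta$-Hölder constant of $\xi_t$ is at most $CN_t^\beta$, and $\theta=o(h^s)$. Hence, for large $n$, (A1) holds and $\|m\|_\infty\le n^{-\beta}$.

*Step 3: cancellation.* Fix a design in $\mathcal G$. Let $E^*$ denote expectation under the law of the fields reweighted in proportion to $\prod_iF(\mathbf x_i)$. Different connected components of $\Gamma$ remain independent under this law.

Call observation $i$ *marked* if $|x_{i1}-x_0|\le h$. A *ladder* consists of distinct observations $i_0,\dots,i_l$, with $i_0$ marked, and levels $1=t_1,\dots,t_l=k$ in $\{1,\dots,k\}$, such that

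$$|t_{p+1}-t_p|=1\quad(p<l),\qquad|x_{i_{p-1},\alpha(t_p)}-x_{i_p,\alpha(t_p)}|<2/N_{t_p}\quad(p\le l).$$

We claim that $E^*m(\mathbf x_i)=0$ if the component of $i$ contains at most one marked observation and no ladder.

The expectation is proportional to $E\{m(\mathbf x_i)\prod_jF(\mathbf x_j)\}$, with $j$ running over that component. An unmarked pendant edge other than $i$ can be deleted by integrating over its leaf, because $E_2W=E_3W=0$. Repeat this as long as possible.

If there is no mark, only $i$ remains, and $E\{(1+W)\sum_ta_t\xi_t\}=0$. If $i$ is the marked edge, again only $i$ remains, and

$$E\{m(\mathbf x_i)F(\mathbf x_i)\}=\psi(x_{i1})(\theta+\rho a_1)=0 .$$

Otherwise a path $i_0,\dots,i_l=i$ remains, starting at the marked edge. Integrating over its first vertex leaves $1$ or $1+\rho\psi(x_{i_01})\xi_1(\mathbf x_{i_0})$. Integrate over the following vertices in turn, using (A.9). Each step produces one plus a linear combination of fields. A field of level $t$ survives a step only if the two observations are within $2/N_t$ in coordinate $\alpha(t)$, and it is then replaced by levels $t\pm1$.

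If $1+\lambda$ reaches the last edge, the remaining expectation is

$$\sum_{t=1}^kE\{\lambda\xi_t(\mathbf x_i)\}\,\{a_t+\rho(a_{t-1}+a_{t+1})\},\qquad a_{k+1}=0 .$$

By (A.10), only $t=k$ can contribute, and a contribution requires a ladder. This proves the claim.

*Step 4: counting.* Under the priors of Lemma A.3, the design density is at most $2$. Counting chains of adjacent observations between two marks, the expected number of components with at least two marks is at most

$$Cnh^2\sum_{l\ge1}(16n/N)^l\le Cnh^2 .$$

A ladder visits every level, and there are at most $2^l$ level sequences of length $l$. The expected number of ladders is therefore at most

$$4nh\prod_{t=1}^k\frac{16n}{N_t}\sum_{j\ge0}\Big(\frac{16n}N\Big)^j\le8nh\,k^{-k(k-1)/(4\beta)}\le\frac{8n^{2\beta}}{\log^2n},$$

by (A.8). By Lemma A.2, with probability tending to one no component has more than $\log n$ observations. Step 3 and Markov's inequality now give

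$$\sum_i\{E^*m(\mathbf x_i)\}^2=O_p\big(n^{1-2\beta-2\beta/s}\log n+1/\log n\big)=o_p(1), \tag{A.11}$$

where we used $\beta>s/(2s+2)$.

*Step 5: comparison.* The two functions (A.7) have the same design marginal, whose mass on $\mathcal G$ is at most one. Let $\chi^2$ be the chi-square divergence of the second conditional law of the responses from the first. Then

$$1+\chi^2=E^*\exp\Big\{\sum_im(\mathbf x_i)m'(\mathbf x_i)\Big\},$$

where $m'$ is an independent copy of $m$ under $E^*$. The expectation factorizes over components. In a component with at most $\log n$ observations, the exponent has modulus at most $n^{-2\beta}\log n\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ yields

$$\log(1+\chi^2)\le\sum_i\{E^*m(\mathbf x_i)\}^2+n^{1-4\beta}\log^2n .$$

Here $\beta>1/4$, since $s\ge1$. By (A.11), $\chi^2\to0$ uniformly on a subset of $\mathcal G$ whose probability tends to one. On that subset the two functions (A.7) are $o(1)$ apart in $L_1$, and Lemma A.3 completes the proof. $\square$

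**Proof of Proposition 4.** Now let the $\zeta_{t,J}$ be standard normal, and put

$$l=\Big\lceil\sqrt{\log n/\log\log n}\,\Big\rceil,\qquad k=2l,\qquad N_t=N=64n^{1+2/l},$$

$$\rho=(\log n)^{-2},\qquad\sigma_t=\rho^{k-t}N^{-\beta}/\log n .$$

Then $\sigma_0=n^{-\beta}\exp\{-(4+2\beta+o(1))\tau_n\}$. Let $m_1(x)=\sigma_0\cos\{2\pi(x-x_0)\}$.

*Step 1: a telescoping construction.* Take independent variables $U,M_1,\dots,M_k$, where $U$ is uniform and $M_t$ has the $N(0,\sigma_t^2)$ density $\nu_t$. Put $M_0=m_1(U)$. Let $p_t$ be the density of $M_t-M_{t-1}$, and let $G_t$ be the increasing map that sends the standard normal law to $p_t$. Define

$$D_t=G_t(\xi_t),\qquad S_t=m_1(x_1)+D_1+\dots+D_t,\qquad F=\prod_{t=1}^k\frac{\nu_t(S_t)}{p_t(D_t)} .$$

Both priors use $F$. Their regression functions are $S_k$ and $-S_k$.

Fix $(x_2,x_3)$, let $x_1$ be uniform, and reweight by $F$. Then $(x_1,S_1,\dots,S_k)$ has the law of $(U,M_1,\dots,M_k)$. The differences $M_t-M_{t-1}$ with $t$ of one parity are independent and have densities $p_t$. This proves the three equalities in (A.6).

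*Step 2: admissibility.* The variable $M_{t-1}$ is centred and sub-Gaussian with parameter $\sigma_{t-1}=\rho\sigma_t$. Applying Jensen's inequality and the sub-Gaussian bound to $p_t(z)=E\nu_t(z+M_{t-1})$ gives

$$e^{-\rho^2/2}\le p_t(z)/\nu_t(z)\le\exp\{\rho^2z^2/(2\sigma_t^2)\}. \tag{A.12}$$

Let $Z_t=M_t/\sigma_t$, so that $|Z_0|\le1$. Since $EF^2$ is the mean of $F$ under the reweighted law, the left inequality gives

$$EF^2(\mathbf x)\le E\Big[\exp\Big(k\rho+2\rho\sum_{t=0}^kZ_t^2\Big)\,\Big|\,U=x_1\Big]\le C .$$

Hence $F$ is balanced.

With probability tending to one, all the $n^{1+o(1)}$ relevant coefficients have modulus at most $3\sqrt{\log n}$. For $t\ge2$, $G_t$ is linear with slope $\sigma_t\sqrt{1+\rho^2}$. For $t=1$ we have $|G_1(z)-\sigma_1z|\le\sigma_0$, and (A.12) gives $G_1'(z)=\phi(z)/p_1\{G_1(z)\}\le2\sigma_1$ for $|z|\le5\sqrt{\log n}$.

On this event, $|D_t|+|S_t|\le C\sigma_t\sqrt{\log n}$. By (A.12), $|\log F|\le Ck\rho\log n=o(1)$. The $\beta$-Hölder constants of the nuisance components are at most $C\sigma_kN^\beta\sqrt{\log n}=o(1)$. So Lemma A.3 applies.

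*Step 3: independence.* Fix the second and third coordinates of the design so that $\Gamma$ is a forest whose components have at most $l$ observations. By Lemma A.2, this has probability tending to one. Let the $x_{i1}$ be uniform and reweight by $\prod_iF(\mathbf x_i)$.

Index the variables $(x_{i1},S_1(\mathbf x_i),\dots,S_k(\mathbf x_i))$ of an observation by $0,\dots,k$. In each component, their law can be generated outwards from a root observation, which receives a copy of $(U,M_1,\dots,M_k)$. On entering a new $\alpha$-cluster through observation $i$, do the following independently for each $t$ with $\alpha(t)=\alpha$:

1. Draw the values of $D_t$ at the other members of the cluster from their prior law given $D_t(\mathbf x_i)$.
2. For each such member $j$, draw its variables with indices $t-1,t$ from their law given $M_t-M_{t-1}=D_t(\mathbf x_j)$.

An end index, $0$ or $k$, that belongs to no such pair is drawn afresh. By (A.6), each new observation contributes exactly the conditional density $F(\mathbf x_j)$ relative to the prior. As $\Gamma$ is a forest, this procedure generates the reweighted law.

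Each step couples only neighbouring indices, and every observation is at most $l-1$ steps from the root. Hence the vector $(x_{i1})_i$ depends only on randomness attached to indices $0,\dots,l-1$. The vector $(S_k(\mathbf x_i))_i$ depends only on randomness attached to indices $l+1,\dots,k$. The two vectors are therefore independent. The second is generated by centred linear Gaussian steps, so its law is symmetric.

It follows that the functions (A.7) for $S_k$ and $-S_k$ coincide on these designs. Lemma A.3 completes the proof. $\square$

### A.4 Technical lemmas

**Lemma A.1.** *In the setting of Section 3, $P(\mathcal E^c)=O(n^{-1})$. On $\mathcal E$, $|e_0|\le CN_0^{-\beta}$, and $(T,e)\in\mathcal P$ if $C_0$ is large enough. If a linear functional on the spline space has norm $a$ with respect to $L_2(f)$, its value at $\hat m$ has conditional variance at most $Ca^2/n$. In particular, $\operatorname{var}\hat m(\mathbf x)\le C$.*

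PROOF. The histogram requirement follows from (A4) and Bernstein's inequality. By (A3), every additive constant spline satisfies $\|g\|_\infty^2\le CN_0Eg^2(\mathbf X)$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It states that the average of $n$ independent positive semidefinite $p\times p$ matrices, each with mean $I$ and norm at most $R$, has an eigenvalue below $\frac12$ with probability at most $pe^{-n/(8R)}$. Apply it to the Gram matrix of an orthonormal spline basis, with $p,R\le CN_0$. This gives the first assertion.

On $\mathcal E$ the inverse Gram matrix has norm at most $2$, which gives the variance bounds. Let $g$ be a spline with $\|m-g\|_\infty\le CN_0^{-\beta}$. Then $\bar m-g$ is the empirical projection of $m-g$. Its empirical norm, and hence its $L_2(f)$ norm, is at most $CN_0^{-\beta}$.

The ratio $f/\prod_\alpha\hat f_\alpha$ is bounded above and below. Therefore $E\{a+v(\mathbf X)\}^2\asymp a^2+\|v\|^2$ for constants $a$ and $v\in\mathcal H$, and so $|e_0|+\|e\|\le CN_0^{-\beta}$. The bound on $(I-\Pi_j)e$ holds because $\bar m$ is a step function on a coarser grid and all $m_\alpha$ are $\beta$-Hölder.

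Finally, $T$ is a self-adjoint integral operator with a bounded kernel. Thus $\|T\|_{\rm HS}\le C$, and the components of $Tv$ are bounded by $C\sum_\alpha\int|v_\alpha|$. In particular $\|Tv_\emptyset\|\le C$. The lower bound on $I+T$ follows from

$$\langle v,(I+T)v\rangle=Ev^2(\mathbf X)+O(n^{-1/4})\|v\|^2.\qquad\square$$

**Lemma A.2.** *Suppose the design density is at most $2$ and $N\ge n\log n$. Then $P(\mathcal G)\to1$ uniformly in the density. The probability that some component of $\Gamma$ has more than $l$ observations is at most $n(64n/N)^l$.*

PROOF. A new observation is adjacent to a given one with probability at most $16/N$. A component with more than $l$ observations contains an adjacency tree with $l$ edges, and there are at most $4^l$ rooted ordered shapes. This gives the second assertion.

For the first, choose a spanning tree of adjacencies within each cluster. If $\Gamma$ has $V$ vertices, the union of these trees is a multigraph with $n$ vertices, $2n-V$ edges and as many components as $\Gamma$. Counting edges shows that it is acyclic exactly when $\Gamma$ is.

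Any cycle in this union uses both coordinates, so its edges of either coordinate form disjoint paths. A specified such cycle of length $j$ therefore has probability at most $2^j(4/N)^j$. Summing over observations and coordinate patterns gives $P(\mathcal G^c)\le\sum_{j\ge2}(16n/N)^j\to0$. $\square$

**Lemma A.3.** *Let $F$ be balanced, and let $m$ be an additive function determined by the fields, with nonrandom first component $m_1$. Suppose that $|F-1|\le\eta$ and (A1) hold on an event $\Omega$ with $P(\Omega)\to1$. Then there is a prior on models satisfying (A1)–(A4), with first component $m_1$, uniform marginals and design density at most $2$, whose sample density $p$ satisfies*

$$\int_{\mathcal G}|p-\tilde p|\to0,\qquad\int_{\mathcal G}\tilde p\le1 .$$

PROOF. Let $F_0=\int F$, and let $F_1,F_2,F_3$ be the univariate marginals of $F$. On $\Omega$ use the regression function $m$ and the density

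$$f=F-\sum_{\alpha=1}^3(F_\alpha-F_0)-(F_0-1).$$

This function is continuous, has uniform marginals and satisfies $|f-1|\le8\eta$. Off $\Omega$, use $f=1$ and the regression function $m_1$.

Put $H(x_2,x_3)=\int F\,dx_1-1$. By (A.6), two values of $H$ are uncorrelated unless both coordinates are within $2/N$. Two values of $F$ are independent unless the second or the third coordinates are within $2/N$. Hence

$$E(F_0-1)^2\le C/N^2,\qquad E\int(F_\alpha-1)^2\le C/N .$$

On $\Omega$, the squared Hellinger distance between $f$ and $F/F_0$ is therefore $O_p(1/N)=o_p(1/n)$. Also $F_0^n\to1$ in probability. Consequently

$$1_\Omega\int\Big\{\prod_if(\mathbf x_i)-\prod_iF(\mathbf x_i)\Big\}_+\to0$$

in probability. This quantity is at most one, so its mean tends to zero, and $\int(p-\tilde p)_+\to0$.

The event $\mathcal G$ involves only the second and third coordinates. Fix these in $\mathcal G$ and integrate $\tilde p$ over the responses and first coordinates. Deleting pendant edges one at a time by (A.6) shows that the result is one. Thus $\int_{\mathcal G}\tilde p\le1$. By Lemma A.2, $\int_{\mathcal G}p\to1$. It follows that

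$$\int_{\mathcal G}|p-\tilde p|=2\int_{\mathcal G}(p-\tilde p)_++\int_{\mathcal G}(\tilde p-p)\le o(1).\qquad\square$$
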